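# A short proof of the marginal dual for multiple exercise options

Claude

*Autonomous unpublished manuscript*

**Abstract**

Meinshausen and Hambly expressed the value of an additional exercise right as a minimum over exercise policies and martingales. We prove their theorem, with its explicit minimiser, by removing a date from one policy and adding a date to another. The setting is finite discrete time with at most one exercise per date, and the payoff is any integrable adapted process. For bounded payoffs driven by a Markov chain, the same calculation gives their bound on the Monte Carlo bias, with smaller constants.

## 1 Introduction

Pricing an option with early exercise by simulation calls for two estimates. Any exercise rule, such as one found by regression [9], gives a lower bound. An upper bound needs a dual problem, and for a single exercise right this was supplied by Rogers [11] and by Haugh and Kogan [8].

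Swing options and chooser caps carry many rights. Meinshausen and Hambly [10, Theorem 3.1] showed that the value of the $n$-th right is the least expected maximum of the payoff minus a martingale, the maximum being taken over the dates left free by a policy with $n-1$ rights. They also identified a minimising policy and martingale. Their proof passes through eleven lemmas and propositions. It rewrites the marginal value as a stopping problem involving a Doob compensator, shows that marginal values decrease in $n$, dualises up to the first exercise time, and then uses induction on $n$.

The result was extended to volume constraints by Aleksandrov and Hambly [1] and by Bender [2], who first represents the marginal value as a single stopping problem with a modified cash flow. Schoenmakers [13] found a different dual, for the total value, which involves martingales only; see also [3, 7]. The simplest earlier treatment of the marginal dual known to us is that of Chandramouli and Haugh [5], who derive both duals from the theory of information relaxations [4, 12].

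We treat a policy as a random set of dates. In finite discrete time, with one exercise per date and an integrable payoff, the theorem then comes from two observations.

* **Removing a date.** An optimal policy with $n$ rights must use a date which a given policy with $n-1$ rights leaves free. The first such date is a stopping time, and removing it leaves a policy with $n-1$ rights. This gives the upper bound.
* **Adding a date.** Sum the dynamic programming equation along a set of dates, and along the same set with one date added. The difference of the two sums shows that the bound is attained.

There is no induction on $n$, no monotonicity of marginal values and no auxiliary stopping problem. Nor do we invoke a duality theorem, even for a single right. The second observation applies to non-optimal policies too, so for bounded Markov payoffs it also yields the error bound [10, Theorem 3.7].

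The summation, Lemma 5.1 below, is not new. It is the calculation behind the dual of Schoenmakers (see [3, equation (4) and Example 5] and [7, Theorem 3.1]), and its expected form is essentially [10, Lemma 6.6]. We include its short proof. The use of optional stopping is as in [8, 11]. What we offer is the reduction of the marginal dual to the two observations above. We did not have the full texts of [1, 2, 5, 13] at hand, so our comparison with them concerns the method rather than the individual lines.

Section 2 fixes the notation and Section 3 states the results. Section 4 gives a small example. The proofs are in Sections 5 and 6.

## 2 Preliminaries

Let $\mathcal T=\{0,\dots,T\}$ and let $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\in\mathcal T},\mathbb P)$ be a filtered probability space. We write $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$, and $H_0$ for the set of martingales with $M_0=0$. The payoff $\{Z_t\}$ is adapted and integrable, and may take either sign. This includes the bounded functions of a Markov chain considered in [10]. Relations between random variables hold almost surely.

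A *$k$-policy* is a family of stopping times $0\le\tau_k<\dots<\tau_1\le T$, which we identify with the random set $\pi=\{\tau_k,\dots,\tau_1\}$. A random $k$-element subset $\pi$ of $\mathcal T$ arises in this way exactly when
$$\{t\in\pi\}\in\mathcal F_t\quad\text{for all }t\in\mathcal T,$$
since $\tau_j\le t$ means that $\pi$ has at least $k-j+1$ elements in $\{0,\dots,t\}$. The payoff from a set of dates $S$ is $Z(S)=\sum_{t\in S}Z_t$.

**Definition 2.1 (Value function)** *Set $Q_T^0=0$. For $t=T,\dots,0$ and $0\le k\le T+1-t$, let*
$$V_t^k=\max\big\{aZ_t+Q_t^{k-a}:\ a\in\{0,1\},\ 0\le k-a\le T-t\big\},\tag{1}$$
*and, if $t\ge1$, let $Q_{t-1}^k=\mathbb E_{t-1}V_t^k$.*

This is the usual dynamic programming equation, and $V_t^k$ is the quantity written $V_t^{\star,k}$ in [10]. It is the largest value of $\mathbb E_tZ(\pi)$ over $k$-policies which use no date before $t$. We check this in Lemma 5.1 for $t=0$; the other cases follow by moving the origin of time. A $k$-policy is *optimal* if $\mathbb E_0Z(\pi)=V_0^k$.

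**Definition 2.2 (Marginal value)** *For $1\le k\le T+1-t$ let $\Delta V_t^k=V_t^k-V_t^{k-1}$. For larger $k$ let $\Delta V_t^k=0$.*

As in the definition of a policy in [10], all rights are used. When $Z\ge0$, allowing rights to lapse does not change the values. In general, a contract whose rights may lapse is covered by appending dates at which the payoff is zero and no information arrives.

## 3 The dual formula and error analysis

Fix $1\le n\le T+1$. For an $(n-1)$-policy $\pi=\{\tau_{n-1},\dots,\tau_1\}$, put
$$m_t=1+\#\{j:\tau_j>t\}.$$
This is $\mathcal F_t$-measurable, so we obtain a martingale $M^\pi\in H_0$ by setting
$$M^\pi_{t+1}-M^\pi_t=\Delta V_{t+1}^{m_t}-\mathbb E_t\big[\Delta V_{t+1}^{m_t}\big],\qquad 0\le t<T.\tag{2}$$

**Theorem 3.1 (Meinshausen and Hambly)** *Let $Z$ be adapted and integrable, and let $1\le n\le T+1$. Then*
$$\Delta V_0^n=\min_{\pi}\ \min_{M\in H_0}\ \mathbb E_0\Big[\max_{u\in\mathcal T\setminus\pi}(Z_u-M_u)\Big],$$
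*where $\pi$ ranges over the $(n-1)$-policies. The minimum is attained by any optimal $(n-1)$-policy $\pi^\star$ together with $M^\star=M^{\pi^\star}$. For this pair,*
$$\max_{u\in\mathcal T\setminus\pi^\star}(Z_u-M_u^\star)=\Delta V_0^n\quad\text{almost surely.}\tag{3}$$

**Remark 3.2** The index $m_t$ counts the rights which $\pi$ still holds after date $t$, together with the additional right. It is the index used in the proof in [10] (Proposition 5.7 and Lemma 5.13 there). The wording of the theorem in that report, read literally, leaves out the additional right. Section 4 shows that it must be counted.

### 3.1 The algorithm

We recall the simulation scheme of [10]. Suppose that $X$ is a Markov chain and that $Z_t$ is a bounded measurable function of $X_t$. By (1), $\Delta V_t^m=v_t^m(X_t)$ for bounded measurable functions $v_t^m$. Let $f_t^m$ be bounded measurable approximations to these functions.

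At each step draw $X_{t+1}^{(1)},\dots,X_{t+1}^{(N)}$, conditionally independently given $\mathcal F_t$, from the transition law at $X_t$, and continue the path with $X_{t+1}=X_{t+1}^{(1)}$. We include these draws in $\mathcal F_{t+1}$. The chain remains Markov, so the value functions are unchanged. Given an $(n-1)$-policy $\pi$, define $M'\in H_0$ by
$$M'_{t+1}-M'_t=f_{t+1}^{m_t}(X_{t+1})-\frac1N\sum_{i=1}^Nf_{t+1}^{m_t}\big(X_{t+1}^{(i)}\big).\tag{4}$$
The marginal value is estimated by averaging $\max_{u\notin\pi}(Z_u-M'_u)$ over simulated paths.

### 3.2 Error analysis

**Definition 3.3** *The bias of the estimate is*
$$B=\mathbb E_0\Big[\max_{u\notin\pi}(Z_u-M'_u)\Big]-\Delta V_0^n.$$
*The errors due to the policy, the approximation and the sampling are measured by*
$$D_\pi=V_0^{n-1}-\mathbb E_0Z(\pi),\qquad D_V=\sup_{m,t,x}|v_t^m(x)-f_t^m(x)|,$$
$$\sigma_N^2=\frac1N\sup_{m,t,x}\operatorname{Var}\big(f_t^m(X_t)\mid X_{t-1}=x\big),$$
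*where $1\le m\le n$, $1\le t\le T$ and $x$ ranges over the state space.*

**Theorem 3.4** *In the setting of Section 3.1, for every $(n-1)$-policy $\pi$,*
$$0\le B\le D_\pi+(D_V+\sigma_N)\sqrt T.$$

Since $D_V+\sigma_N\le2\sqrt{4D_V^2+\sigma_N^2}$, this contains the bound of [10, Theorem 3.7].

## 4 An example

Take $T=2$ and $n=2$, with $\mathcal F_0$ trivial. Let $Z_0=Z_1=0$ and $Z_2=Y$, where $Y$ equals $1$ or $3$ with equal probability and is revealed at time $1$. Then $V_0^1=V_0^2=2$, so $\Delta V_0^2=0$. The only optimal $1$-policy is $\{2\}$, which leaves the dates $0$ and $1$ free.

We have $m_0=2$ and $\Delta V_1^2=0$. Hence $M_1^\star=0$, and the maximum in (3) is $0$ on both paths. Using the index $1$ in place of $m_0$ would give $M_1=Y-2$ and an expected maximum of $\mathbb E\max\{0,2-Y\}=1/2$.

## 5 The proof of Theorem 3.1

For $S\subseteq\mathcal T$ write $k_t=k_t(S)=|S\cap\{t,\dots,T\}|$. Define the martingale differences and the total loss by
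$$\xi_t^k=V_t^k-Q_{t-1}^k,\qquad L(S)=\sum_{t=0}^T\Big(V_t^{k_t}-\mathbf 1_{\{t\in S\}}Z_t-Q_t^{k_{t+1}}\Big).$$

**Lemma 5.1** *For every $S\subseteq\mathcal T$ we have $L(S)\ge0$ and*
$$Z(S)=V_0^{|S|}+\sum_{t=1}^T\xi_t^{k_t(S)}-L(S).\tag{5}$$
*For a $k$-policy $\pi$,*
$$\mathbb E_0Z(\pi)=V_0^k-\mathbb E_0L(\pi).\tag{6}$$
*In particular $\mathbb E_0Z(\pi)\le V_0^k$, with equality if and only if $L(\pi)=0$. A $k$-policy with $L(\pi)=0$ exists.*

*Proof.* Each term of $L(S)$ is nonnegative, by (1) with $a=\mathbf 1_{\{t\in S\}}$. On substituting $Q_t^{k_{t+1}}=V_{t+1}^{k_{t+1}}-\xi_{t+1}^{k_{t+1}}$ for $t<T$, and $Q_T^0=0$, the sum telescopes to give (5).

For a policy, $k_t(\pi)=k-|\pi\cap\{0,\dots,t-1\}|$ is $\mathcal F_{t-1}$-measurable. Thus $\mathbb E_0\xi_t^{k_t(\pi)}=0$, and (6) follows. The policy which starts with $k$ rights and at each date takes the smallest maximising $a$ in (1) has $L(\pi)=0$. □

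As there are only finitely many sets $S$, we may apply (5) and $L(S)\ge0$ to any random set, whether or not it is a policy.

*Proof of Theorem 3.1.* Let $\pi$ be any $(n-1)$-policy.

*Removing a date.* Let $\eta$ be an optimal $n$-policy. It has more elements than $\pi$, so we can define
$$\rho=\min(\eta\setminus\pi).$$
This is a stopping time, because $\{t\in\eta\setminus\pi\}\in\mathcal F_t$. Hence $\eta\setminus\{\rho\}$ is an $(n-1)$-policy, and
$$V_0^n=\mathbb E_0Z(\eta\setminus\{\rho\})+\mathbb E_0Z_\rho\le V_0^{n-1}+\mathbb E_0Z_\rho .$$
For any $M\in H_0$, optional stopping gives $\mathbb E_0M_\rho=0$. As $\rho\notin\pi$,
$$\Delta V_0^n\le\mathbb E_0[Z_\rho-M_\rho]\le\mathbb E_0\Big[\max_{u\notin\pi}(Z_u-M_u)\Big].\tag{7}$$

*Adding a date.* Let $u\notin\pi$. Adding $u$ to $\pi$ raises $k_t$ by one for $t\le u$ and leaves it unchanged for $t>u$. Subtracting (5) for $\pi$ from (5) for $\pi\cup\{u\}$ therefore gives
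$$Z_u=\Delta V_0^n+\sum_{t=1}^u\Big(\xi_t^{k_t(\pi)+1}-\xi_t^{k_t(\pi)}\Big)+L(\pi)-L(\pi\cup\{u\}).$$
Since $k_t(\pi)+1=m_{t-1}$, the sum is $M_u^\pi$ by (2). Since $L(\pi\cup\{u\})\ge0$,
$$\max_{u\notin\pi}(Z_u-M_u^\pi)\le\Delta V_0^n+L(\pi).\tag{8}$$

For an optimal $\pi^\star$ we have $L(\pi^\star)=0$, so the left side of (8) is at most $\Delta V_0^n$. By (7) its conditional expectation is at least $\Delta V_0^n$. This proves (3), which together with (7) proves the theorem. □

## 6 The proof of Theorem 3.4

The inequality $B\ge0$ is (7). For the upper bound let $R=M^\pi-M'$. By (6) we have $\mathbb E_0L(\pi)=D_\pi$, so (8) gives
$$B\le D_\pi+\mathbb E_0\Big[\max_{t\in\mathcal T}R_t\Big].\tag{9}$$

Write $f=f_{t+1}^{m_t}$ and $e=v_{t+1}^{m_t}-f$. By (2) and (4),
$$R_{t+1}-R_t=\Big(e(X_{t+1})-\mathbb E_te(X_{t+1})\Big)+\Big(\frac1N\sum_{i=1}^Nf\big(X^{(i)}_{t+1}\big)-\mathbb E_tf(X_{t+1})\Big).$$
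The two brackets have conditional mean zero, and conditional variances at most $D_V^2$ and $\sigma_N^2$ respectively. Minkowski's inequality gives
$$\mathbb E_t\big[(R_{t+1}-R_t)^2\big]\le(D_V+\sigma_N)^2 .$$

It remains to apply the maximal inequality of Dubins and Schwarz [6], which we prove in the form required. Let $G_t=\max_{s\le t}R_s-R_t$. Then $G_0=0$ and $G_{t+1}=\max\{G_t-(R_{t+1}-R_t),0\}$, so
$$\mathbb E_tG_{t+1}^2\le G_t^2+(D_V+\sigma_N)^2 .$$
As $\mathbb E_0R_T=0$, it follows that
$$\mathbb E_0\Big[\max_{t\in\mathcal T}R_t\Big]=\mathbb E_0G_T\le\big(\mathbb E_0G_T^2\big)^{1/2}\le(D_V+\sigma_N)\sqrt T .$$
Substituting this in (9) completes the proof. □
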